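# Fully Dynamic Maximal b-Matching in Constant Expected Amortised Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A b-matching is a set of edges that uses each node $v$ at most $b_v$ times. Solomon [FOCS 2016] maintained a maximal matching, the case $b\equiv1$, in constant amortised time per edge insertion or deletion. For general capacities, Bhattacharya, Gupta and Mohan [ESA 2017] obtained a $(2+\varepsilon)$-approximation in $O(1/\varepsilon^4)$ expected amortised time. Their algorithm treats a node as full once a $1-\varepsilon$ fraction of its capacity is used.

We show that no such slack is needed. For simple graphs with arbitrary fixed capacities, we maintain an exactly maximal b-matching in $O(1)$ expected amortised update time, starting from the empty graph and against an oblivious adversary. The constant is absolute. In particular, it does not depend on the capacities.

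## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ nodes whose edges are inserted and deleted over time. Every node $v$ has a fixed positive integer capacity $b_v$. A set $\mathcal M\subseteq E$ is a *b-matching* if each node $v$ meets at most $b_v$ of its edges, and $v$ is *full* if it meets exactly $b_v$. The b-matching is *maximal* if every unmatched edge has a full endpoint.

For $b\equiv1$, Onak and Rubinfeld [10] obtained a constant approximation in polylogarithmic update time. Baswana, Gupta and Sen [1] maintained a maximal matching in $O(\log n)$ expected amortised time, and Solomon [11] brought this down to $O(1)$.

Bhattacharya, Henzinger and Italiano [3] began the study of general capacities with a constant approximation in $O(\log^3n)$ time. Bhattacharya, Gupta and Mohan [2] extended the approach of [1, 11] and obtained ratio $2+\varepsilon$ in $O(1/\varepsilon^4)$ time. They guarantee that each unmatched edge has an endpoint $v$ with at least $(1-\varepsilon)b_v$ matched edges. To force maximality one must take $\varepsilon<1/\max_v b_v$, and the bound becomes $O(\max_v b_v^4)$. A dynamic 2-approximation for weighted b-matching is evaluated experimentally in [5].

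The slack in [2] lets a node lose $\varepsilon b_v$ matched edges before it scans its neighbourhood. Maximality requires a response to the first loss. Moreover, the algorithms of [1, 11] rely on the adversary rarely deleting a matched edge. If $b_v$ is half the degree of a full node $v$, then half of its edges are matched, however we choose them.

**Our result.** We prove that Solomon's expected time bound holds for all capacities (Theorem 4). The b-matching is stored explicitly and is always maximal; only the running time is random. This also improves the ratio of [2] to exactly 2. As in [1, 2, 11], the adversary is oblivious. Our constant is very large, and we make no attempt to optimise it.

**Our technique.** We pass the graph through a sequence of levels. Each level fills some nodes and reduces the largest ratio of degree to remaining capacity by a constant factor $\alpha$.

The difficulty is a region in which all nodes are nearly full, since a lost edge there may need a long chain of repairs. We avoid such regions by rounding *nodes* before rounding edges. Start from a fractional solution. A node with relative load $\lambda$ stays awake with probability about $\lambda$ and scales its edges by about $1/\lambda$. Otherwise it sleeps and takes no edges. Its neighbours see the same expected load, while the node itself becomes either almost full or empty. Almost full nodes can then be filled exactly, and repaired in one step, using their sleeping neighbours.

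The rounding fails at a few nodes, which go to a slower algorithm. Overall, one unit of capacity change entering a level causes only $O(\log\alpha)$ units to leave it, and each unit is $\alpha$ times cheaper at the next level. The costs therefore form a geometric series.

Several ingredients come from earlier work. Our fractional solution is a variant of the kernels of [4]. Lemma 6 uses edge flipping in the spirit of [8]. Lemma 7 applies the Moser–Tardos theorem [9] to an entire update sequence; general dynamic versions of the local lemma appear in [6, 7]. Lemma 8 adapts Spencer's branching-process analysis of random greedy matching [12].

## 2 The Dynamic Algorithm for Maximal b-Matching

An *instance* $(G,c)$ is a graph with integer capacities $c_v\ge0$. It has *density at most $K$* if $\deg(v)\le Kc_v$ for all $v$. The *residual* of a node is its capacity minus the number of its edges matched so far. We may assume $b_v\le n$.

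Fix a large integer $\alpha$, and then a sufficiently large multiple $K_0$ of $10^6\alpha$. Let $K_j=\alpha^jK_0$, and let $L\ge0$ be least with $K_L\ge n$. Level $j\in\{0,\dots,L\}$ holds an instance $(G_j,c^j)$ and a b-matching $\mathcal M_j$ of it. We set $(G_L,c^L)=(G,b)$. For $j\ge1$, the vector $c^{j-1}$ is the residual left by $\mathcal M_j$, and $G_{j-1}$ consists of the edges of $G_j\setminus\mathcal M_j$ whose endpoints both have positive residual. The output is $\mathcal M=\bigcup_j\mathcal M_j$.

**Invariant 1.** The instance $(G_j,c^j)$ has density at most $K_j$.

**Invariant 2.** $\mathcal M_0$ is maximal in $(G_0,c^0)$.

**Theorem 3.** *Under Invariant 2, $\mathcal M$ is a maximal b-matching, and hence a 2-approximate maximum b-matching.*

*Proof.* An unmatched edge either disappears between two levels because an endpoint is full, or is covered by Invariant 2. Let $C$ be the set of full nodes. Every b-matching has at most $\sum_{v\in C}b_v+|E(G-C)|\le2|\mathcal M|$ edges. ∎

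**Theorem 4.** *Consider a simple graph on $n$ nodes with arbitrary fixed capacities, initially without edges. There is a randomised algorithm that maintains Invariants 1 and 2, and thus a maximal b-matching. After $O(n\log n)$ initialisation time, it handles any oblivious sequence of $T$ edge insertions and deletions in $O(T)$ expected time.*

We use a unit-cost RAM that can draw uniform and geometric random variables in constant time. By appending at most $T$ deletions, we assume that the graph ends empty.

The algorithm is a pipeline of components. After each update, a component receives the net changes to its input as one *batch*. A *change* is an edge insertion, an edge deletion, or a unit change of a capacity. Promises and guarantees refer to the ends of batches. No component influences an earlier one, so the input of each component is independent of its own random bits.

The *recourse* of a component is the total number of changes to its matched edges. The *variation* of a quantity is the sum of its absolute changes. We often use flags with two thresholds.

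**Observation 5.** *Suppose a flag is raised only when $y\ge a'c$ and lowered only when $y\le ac$, where $a<a'$. Between two consecutive flips, at which $c$ equals $c'$ and $c''$, the quantity $y-(a+a')c/2$ moves by at least $(a'-a)(c'+c'')/2$.*

### 2.1 Three subroutines

#### 2.1.1 The subroutine SIMPLE

**Lemma 6.** *Suppose every edge has an endpoint $v$ with $\deg(v)-c_v\le D$, where $D\ge1$. Then a maximal b-matching can be maintained in $O(D)$ amortised time per change.*

*Proof.* Store each unmatched edge at a full endpoint. After a batch, unmatch edges at overloaded nodes, and store these and the new edges at arbitrary endpoints. While a non-full node $v$ stores an edge $vw$, match it if $w$ is not full, and otherwise move it to $w$. There are $O(1)$ amortised matchings and unmatchings per change, so it remains to count moves.

Call a node *blocked* if it is full and has at most $D$ unmatched edges. Let $\Phi$ count the unmatched edges whose non-storing endpoint is blocked. Each change, matching or unmatching raises $\Phi$ by $O(D)$. A move with $\deg(w)-c_w\le D$ lowers $\Phi$ by one.

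For any other move, $\deg(v)-c_v\le D$. Let $k\ge1$ count the changes and unmatchings at $v$ in this batch. Before the batch, $v$ either was full or stored nothing. Hence it now stores at most $D+k$ edges, and it receives none while it is not full. ∎

#### 2.1.2 The subroutine FILL

The input is an integer $\Delta\ge1$ and a dynamic bipartite graph $(X,Y)$ with an integer *demand* $r_v\ge0$ at each $v\in X$. Nodes of $Y$ are *receivers*. A deletion is *counted* if its endpoint in $X$ has positive demand both before and after the batch. Let $\Phi$ be the variation of the demands plus $1/\Delta$ times the number of counted deletions.

**Lemma 7.** *FILL maintains a set of matched edges with two properties.*

1. *Each $v\in X$ either gets exactly $r_v$ edges, or gets none and has $\deg(v)<200\Delta r_v$.*
2. *A receiver with $k$ neighbours of positive demand gets at most $\lceil k/\Delta\rceil$ edges.*

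*Its expected recourse is $O(\Phi)$. Its expected time is $O(\Delta\Phi)$ plus $O(1)$ per edge change.*

*Proof.* Let $d=100\Delta$. Switch $v\in X$ on when $\deg(v)\ge2dr_v>0$, and off when $\deg(v)<dr_v$ or $r_v=0$. While on, $v$ has $r_v$ *requests*. Each request has $d$ *entries*, and the entries of $v$ are distinct edges at $v$. When the edge of an entry is deleted, a spare edge replaces it.

Every on-period ends. The demand at its start is at most a constant times the demand variation and the counted deletions, weighted by $1/d$, during the period. So the number $C$ of requests ever created is $O(\Phi)$.

Each receiver packs its entries into *cells* of size $\Delta$, all full except the last. A hole is filled by moving an entry from the last cell. Replacing or moving an entry is a *relocation*, and there are $P=O(d\Phi)$ relocations. It suffices to choose one entry per request so that the chosen entries lie in distinct cells.

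Each request has a uniform variable in $[d]$ that names its chosen entry. We renew variables on a deterministic schedule:

- An entry *arrives* at its cell when it is relocated and when its request gets a new variable.
- After every $\Delta$-th arrival at a cell, each entry there gives one *tick* to its variable. A relocated entry also gives a tick.
- A variable with $2d$ ticks is replaced by a new one.

With $A$ arrivals and $B$ renewals, we have $A\le d(C+B)+P$ and $B\le(A+P)/(2d)$. Thus $A=O(d\Phi)$ and $B=O(\Phi)$.

At the end of each batch, while two chosen entries share a cell, we resample their two variables. To analyse this, consider all variables ever created. Introduce the bad event "$x=i$ and $x'=i'$" whenever entry $i$ of $x$ and entry $i'$ of $x'$ share a cell at the end of some batch. This family is determined by the input, and each event has probability $d^{-2}$. Between two of its ticks, an entry meets at most $2\Delta$ others. So a variable lies in at most $3d\cdot2\Delta=0.06d^2$ events.

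The Moser–Tardos theorem [9] says the following. Suppose each event has probability at most $z(1-z)^D$ and shares variables with at most $D$ others. Then any procedure that resamples only the variables of currently true events resamples each event at most $z/(1-z)$ times in expectation. It applies with $z=2/d^2$ and $D=0.12d^2$. Hence each variable is sampled at most twice in expectation.

Each sample is uniform, and relocations are deterministic. So $O(P/d)$ relocations affect a chosen entry in expectation. Both bounds follow. ∎

#### 2.1.3 The subroutine GREEDY

Fix $\gamma\in(0,1/2)$, put $\tau=1/\gamma$, and let $q$ be sufficiently large in terms of $\gamma$. The input is a dynamic simple graph of maximum degree at most $q$, in which isolated nodes may be created and removed. Define
$$h(s)=2\gamma+\bigl(1-\deg(s)/q\bigr)\ln(1+\tau).$$

**Lemma 8.** *GREEDY maintains a matching in $O_\gamma(1)$ expected time per update, with the following properties.*

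1. *An edge update changes the matched status of $O(\log(1+\tau)/q)$ nodes in expectation.*
2. *For each $k\ge0$, an edge update changes $O(\tau/q)\sum_{l\ge k}\tau^l/l!$ matched edges at distance at least $k$ from it, in expectation.*
3. *At any fixed time, $s$ is unmatched with probability at most $h(s)$. Given weights $0\le\mu(s)\le1/q$ of sum at most 1, the unmatched weight exceeds $2\sum_s\mu(s)h(s)+\gamma$ with probability at most $2^{-\lfloor q^{1/8}\rfloor}$.*

*Proof.* Pad each node to degree $q$ with pendant *stubs*. Edges and stubs are *items*, and each item has an independent uniform rank in $[0,q]$. A stub of rank $t$ is *live* with probability $1/(1+t)$. Scan the edges and live stubs of rank at most $\tau$ in increasing order, taking an item if its endpoints are free. Output the edges taken. Below, $o(1)$ refers to $q\to\infty$.

*Trees.* Consider a rooted tree in which every node has between $q-2$ and $q$ child items. Let $P(t)$ be the probability that a node is free at rank $t$ in its own subtree. Then
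$$P(t)=\prod_i\Bigl(1-\frac1q\int_0^tP_i(x)\,dx\Bigr),$$
where $P_i$ belongs to the $i$-th child and equals $1/(1+x)$ for a stub. Let $e(t)$ be the supremum of $|P(t)-1/(1+t)|$ over all nodes. Since $\exp(-\int_0^tdx/(1+x))=1/(1+t)$, we get $e(t)\le\int_0^te+O(\tau^2/q)$. Gronwall's inequality gives $e(t)=o(1)$ for $t\le\tau$.

The root $s$ therefore stays free with probability at most $\gamma+o(1)$. Its expected number of live stubs of rank at most $\tau$ is $(1-\deg(s)/q)\ln(1+\tau)$. So it is unmatched with probability at most $h(s)-\gamma+o(1)$.

*General graphs.* The outcome at $s$ is found by exploring rank-decreasing paths from $s$. At each visited node we reveal the items of rank at most $\tau$, and call their endpoints *seen*. On the tree of non-backtracking walks from $s$, with independent ranks, the expected number of seen nodes is at most $(1+\tau)e^\tau$. Abort after seeing $m=\lfloor q^{1/8}\rfloor$ nodes, which has probability $o(1)$.

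Suppose fewer than $m$ explorations have already taken place and $s$ is unseen. The graph and tree explorations can be coupled unless an edge to an already seen node receives rank at most $\tau$. This has probability $O(m^3\tau/q)=o(1)$. The tree estimates thus hold up to $o(1)$, even conditionally on the earlier explorations.

Now draw $m$ starting nodes independently from $\mu$, drawing no node with the remaining probability. Each is already seen with probability $o(1)$. So the $m$-th moment of the unmatched weight is at most $(\sum\mu h+\gamma/2)^m$. Markov's inequality proves (3).

*Updates.* An edge update adds or removes three items, one at a time. An item of rank $t$ matters only if $t\le\tau$ and its endpoint is free at rank $t$ without it. This has probability at most $\frac1q\int_0^\tau(\frac1{1+t}+o(1))\,dt$.

If the item matters, the two greedy outcomes differ on one alternating path or cycle, and each differing item is reached from the modified one by increasing ranks. Only $O(1)$ statuses change, which gives (1). The expected number of increasing paths of length $l$ from a node is at most $\tau^l/l!$, which gives (2).

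We store only the items of rank at most $\tau$, generating the stubs of a new node by geometric jumps. Following the alternating path inspects $O_\gamma(1)$ stored items in expectation. ∎

### 2.2 Handling level 0: Maintaining Invariant 2

Level 0 runs the following algorithm, called BASE, with $K=K_0$.

**Lemma 9.** *On instances of density at most $K$, where $K\ge2$, a maximal b-matching can be maintained in $K^{O(1)}$ expected amortised time per oblivious change.*

We may assume that $K$ is an integer larger than a suitable constant. If $K\ge n$, we use SIMPLE. Otherwise, within this subsection only, set
$$Q=100K,\qquad\eta=Q^{-2},\qquad\delta=Q^{-4},\qquad\rho=Q^{10},\qquad g(d)=\min\{d/K,\ d/Q+\rho\}.$$

**Step 1: Matching edges outright.** We keep a set $P$ of matched edges and let $H$ consist of the other edges. Let $d_v$ be the $H$-degree of $v$, let $r_v$ be its residual after $P$, and put $\sigma_v=r_v-g(d_v)$. Moving an edge from $H$ to $P$ lowers $\sigma$ at each endpoint by an amount in $[1/2,1]$. A node becomes *tight* when $\sigma_v<1$, and ceases to be tight when $\sigma_v>2+\delta r_v$.

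We ensure that $\sigma_v\ge0$ and that every edge of $H$ has a tight endpoint. New edges enter $H$. While $\sigma_v<0$, move a $P$-edge at $v$ to $H$; the density bound guarantees that one exists. Then scan the new $H$-edges and the $H$-edges of nodes that ceased to be tight. Move to $P$ each scanned edge that currently has no tight endpoint.

There are $O(1)$ amortised moves per change. Since $d_v\le Qr_v$, Observation 5 bounds the scanning by $O(Q/\delta)$ per change. For the rest of this subsection, neighbours are taken in $H$.

Call $v$ *poor* if $r_v<\rho$, and *big* if $r_v\ge4\rho/\delta$. A poor node has $d_v\le Kr_v$. For a non-poor node let $\lambda_v=d_v/(Qr_v)$. A big tight node has $\lambda_v\ge1-2\delta$.

**Step 2: Rounding the nodes.** A non-poor node keeps a copy $\hat\lambda_v$ of $\lambda_v$, refreshed when the error exceeds $\delta$. It is *heavy* if $\hat\lambda_v\ge1/4$. Set $p_v=0$ for poor nodes, $p_v=(1-\eta)\hat\lambda_v$ for heavy nodes, and $p_v=1-\eta$ otherwise.

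Each node has a fixed uniform $\xi_v\in(0,1)$. It is *awake* if $\xi_v\le p_v$, and *asleep* otherwise. Put $m_v=1/p_v$ for awake nodes and $m_v=0$ for asleep nodes. Let $S$ be the set of awake heavy nodes.

An edge $uv\in H$ is *drawn* if its own fixed uniform variable is at most $(1-\eta)(1-20\delta)m_um_v/Q$.

Every node also arranges its $H$-edges deterministically in rows, all full except the last. Rows have length $2K$ at poor nodes and $2Q$ elsewhere. For each length, the node has a fixed uniformly random column. An asleep node $u$ *offers* the edges in its column to their other endpoints. It makes at most $\lceil r_u/2\rceil$ offers.

**Step 3: Detecting failures.** Let $v$ be non-poor, with $d'_v$ non-poor neighbours. Conditionally on $\xi_v$, each of the following counts is a sum of at most $Qr_v$ independent indicators.

| Count at $v$ | Mean |
|---|---|
| drawn edges | exactly $(1-\eta)(1-20\delta)m_vd'_v/Q$ |
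| offers received | at least $(d_v-d'_v)/(2K)+\eta d'_v/(2Q)$ |
| big, tight, asleep neighbours | at most $2\eta d_v$ |

Take the largest amount by which a count violates the relation in its row, subtract $\delta r_v$, and let $y_v$ be the positive part. Hoeffding's inequality gives $\Pr[y_v>0]\le4e^{-Q}$.

A node enters the set $A_0$ when $y_v\ge\delta r_v$ and leaves when $y_v=0$. For $i=0,\dots,3$, the set $A_{i+1}$ consists of $A_i$ and the nodes carrying a flag. This flag is raised when $v$ has at least $\delta r_v$ neighbours in $A_i$, and lowered when it has at most $\delta r_v/2$. Poor nodes belong to none of these sets. By Markov's inequality, $\Pr[v\in A_4]\le Q^{O(1)}e^{-Q}$.

**Step 4: Filling nodes exactly.** Match every drawn edge that has no endpoint in $A_0$. A node of $S$ receives at most $(1-14\delta)r_v$ such edges, and any other node at most $r_v/2$.

Each $v\in S\setminus A_1$ is called *closed*, and it accepts just enough offers to become full. All other nodes are *open*. Split the big open nodes into three classes:

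- $N$ contains those that are not tight and lie outside $S\cup A_2$.
- $Z$ contains those that are tight and asleep and lie outside $A_3$.
- $F$ contains the rest.

Big tight nodes are heavy, so $F\subseteq A_3$. A closed node outside $A_4$ accepts offers only from outside $F$.

There are enough offers. Put $\varphi=d'_v/d_v$ for a closed node $v$, and note that $d_v\ge Qr_v/5$. This node has at least $(\varphi-27\delta)r_v$ matched drawn edges and at least $(10(1-\varphi)+\eta\varphi/10-3\delta)r_v$ usable offers. The sum is at least $(1+\eta/10-30\delta)r_v\ge r_v$.

**Step 5: The remaining edges.** Split the unmatched edges between open nodes into four parts. We match each part maximally, using the residuals left by the preceding parts, so the union is maximal.

1. *Edges inside $F$.* Every node of $F$ has residual at least $\delta r_v$. So this instance has density at most $Q^5$, and we recurse.
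2. *Other edges inside $F\cup Z$.* Every node of $F\cup Z$ is tight and asleep, or lies in $A_2$. So a node of $Z$ has at most $(2\eta Q+3\delta)r_v\le r_v/3$ such edges, while its residual is at least $r_v/3$. We use SIMPLE.
3. *Other edges between big nodes.* Each has an endpoint $v\in N$. The big open neighbours of $v$ are tight, so they are asleep or lie in $A_1$. The same bounds hold, and we use SIMPLE.
4. *All other edges.* Each has an endpoint of degree at most $4Q\rho/\delta$. We use SIMPLE.

*Proof of Lemma 9.* Correctness was shown above. Count one *touch* at $v$ whenever $r_v$ changes by one. Count one at both endpoints whenever an $H$-edge appears, disappears or moves in a row. When $\hat\lambda_v$ is refreshed, or the poor, big or tight status of $v$ changes, count $Qr_v$ touches at $v$ and one at each neighbour.

Touches are determined by the input, and there are $Q^{O(1)}$ amortised touches per change. They bound, up to a factor $Q^{O(1)}$, the variation of the counts and means in the table. Since touches are deterministic, the expected number at nodes that lie in $A_4$ just before or after the batch is $Q^{O(1)}e^{-Q}$ per change.

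Apply Observation 5 to the periods spent in $A_0$, then in $A_1$, and so on. It gives the same bound for the flips of these sets, where a flip of $v$ is weighted by $Qr_v$.

The recursive instance changes only because of such touches, such flips, and changes in the offers accepted by closed nodes in $A_4$. A closed node alters $O(1)$ accepted offers per change to its demand or usable offers. So the recursive instance receives $Q^{O(1)}e^{-Q}$ expected changes per change. Each change of its output costs $Q^{O(1)}$ in parts 2–4.

The amortised cost $t(K)$ therefore satisfies
$$t(K)\le K^a+e^{-K}\,t\bigl((100K)^5\bigr)$$
for an absolute constant $a$. Downward induction from $K\ge n$ gives $t(K)\le2K^a$. ∎

### 2.3 Handling a level $j\ge1$: Maintaining Invariant 1

We write $(G,c)$ and $K$ for $(G_j,c^j)$ and $K_j$. The plan follows Section 2.2, with all notation defined afresh. Set
$$\eta=10^{-6}/\alpha,\qquad Q=\eta K,\qquad\theta=\eta^2/10^4,\qquad\kappa=\eta^7,\qquad\gamma=\eta^8.$$

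**Step 1: A fractional solution.** Let $s_v=c_v-\lfloor\gamma c_v\rfloor$. We deterministically maintain $H\subseteq G$ with $\lambda_v:=\deg_H(v)/(Qs_v)\le1$. When $c_v=0$, we put $\lambda_v=0$.

A node becomes *tight* when $\lambda_v=1$, and ceases to be tight when $\lambda_v<1-\eta$. It becomes *heavy* when $\lambda_v>1/2$, and becomes *light* again when $\lambda_v<1/4$.

**Property 10.** *Every edge of $H$ has a heavy endpoint. Every non-tight node $v$ has at most $4Qc_v$ non-tight neighbours in $G$.*

After a batch, remove from $H$ the edges that left $G$, drop edges at overloaded nodes, and update the flags. A node that has just become light drops its $H$-edges to light nodes.

We then *check* certain nodes. If a checked node $v$ is non-tight and has more than $2Qc_v$ non-tight neighbours, we add edges from $v$ to these neighbours to $H$ until $\lambda_v=1$, updating the flags. This is possible because at most $Qc_v$ of these edges are in $H$, and each non-tight node has room for one more.

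We check $v$ in the following situations:

- when $c_v$ changes or $v$ ceases to be tight;
- after every $2^j$-th insertion at $v$ by the adversary;
- after every $Q$-th other event that gives $v$ a non-tight neighbour.

Since $2^j\le Q$, Property 10 holds.

**Step 2: Rounding the nodes, then the edges.** A heavy node keeps a copy $\hat\lambda_v$ of $\lambda_v$, refreshed when the error exceeds $\gamma$. Let $p_v=(1-\eta)\hat\lambda_v$ for heavy nodes and $p_v=1-\eta$ for light nodes. Using new variables $\xi_v$, define *awake*, *asleep* and $m_v\le8$ as before.

Let $S$ contain the awake heavy nodes, $Z$ the asleep tight nodes, and $N$ all other nodes. A node is a *first reserve* if $\xi_v>1-\eta/2$, and a *second reserve* if $1-\eta<\xi_v\le1-\eta/2$. Reserves are always asleep.

A heavy node spreads its $H$-edges as evenly as possible over $s_v$ *slots*. A light node packs them into $\lceil\deg_H(v)/Q\rceil\le\lceil c_v/2\rceil$ slots of size at most $Q$. This assignment is deterministic. It needs $O(1)$ moves per change of $H$, $O(Q)$ per unit change of $c_v$, and $O(Qc_v)$ per switch between light and heavy.

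An edge $uv\in H$ is *drawn* if its own fixed uniform variable is at most $m_um_v/64$. Let $\bar q=Q/(64(1-\eta))$ and $q=\lceil(1+6\gamma)\bar q\rceil$. A slot is *overfull* if it has more than $q$ drawn edges. The *slot graph* has the slots as its nodes, and contains the drawn edges that meet no overfull slot. We run GREEDY on it. Let $\mathcal M^*$ be the resulting b-matching and $r^*$ its residual.

**Step 3: Detecting failures.** Let $y_v\ge0$ be the largest violation of the following conditions, where neighbours are taken in $G$.

- (a) The node $v$ has at most $4Qc_v$ neighbours in $Z$.
- (b) If $v$ is heavy, it has at least $\eta Qc_v/20$ neighbours of each reserve type.
- (c) The sum of $r^*_w/c_w$ over the neighbours $w\in S$ of $v$ is at most $\kappa Kc_v$.

A node $w\in S$ reports $r^*_w/c_w$ to its neighbours whenever this ratio has drifted by more than $\kappa/10$. So $y_v$ is known to within $\kappa Kc_v/10$. The node $v$ enters $A_0$ when its estimate is at least $2\kappa Kc_v/3$, and leaves when it is at most $\kappa Kc_v/3$. Thus $y_v>0$ inside $A_0$, and $y_v\le\kappa Kc_v$ outside it.

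For $i=0,1,2$, the set $A_{i+1}$ consists of $A_i$ and the nodes carrying a flag. This flag is raised when $v$ has at least $\kappa Kc_v$ neighbours in $A_i$, and lowered when it has at most half that number. Nodes of capacity zero belong to none of these sets. Put
$$F=(N\cap A_1)\cup(Z\cap A_2)\cup(S\cap A_3).$$

**Step 4: Six calls.** We make the following calls in order. Each acts on the edges that are still unmatched, with the current residuals as demands or capacities. Receivers of residual zero are omitted, as are nodes of residual zero in Call 2.

| Call | Routine | $X$ | $Y$ | $\Delta$ |
|---|---|---|---|---|
| 1 | FILL | $S\cap F$ | first reserves | $2K$ |
| 2 | BASE on the edges inside $F$ | | | |
| 3 | FILL | $S\setminus F$ | second reserves outside $F$ | $2K$ |
| 4 | FILL | $F$ | $V\setminus F$ | $2000Q$ |
| 5 | FILL | $S\setminus F$ | $(N\cup Z)\setminus F$ | $2000Q$ |
| 6 | FILL | $Z\setminus F$ | $N\setminus F$ | $2000Q$ |

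We let $\mathcal M_j$ be the union of $\mathcal M^*$ and the outputs of these calls.

**Lemma 11.** *In every call to FILL, a receiver of residual $r$ has at most $\Delta r/2$ neighbours of positive demand. The instance in Call 2 has density at most $2K/\gamma$. The set $\mathcal M_j$ is a b-matching, and $(G_{j-1},c^{j-1})$ has density at most $K/\alpha$.*

*Proof.* A node of residual $r$ that takes at most $\lceil r/2\rceil$ edges is left with residual zero or at least $r/3$. We use this repeatedly.

The receivers in Calls 1 and 3 still have their whole capacity, so the first claim holds for them. Before Call 2, every positive residual is at least $\gamma c_v/2$. This gives the density bound for BASE.

Let $S'$ be the set of nodes of $S$ that are not full after Call 3. Consider $w\in S'\setminus A_0$. If $w\in F$, condition (b) gives it at least $\eta Qc_w/25$ neighbours in Call 1. If $w\notin F$, it has fewer than $\kappa Kc_w$ neighbours in $A_2$, a set which contains all asleep nodes of $F$. It then has at least $\eta Qc_w/25$ neighbours in Call 3. Since $w$ was not filled, Lemma 7 gives
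$$r^*_w>\theta c_w\qquad\text{for all }w\in S'\setminus A_0.\tag{1}$$

By (1) and condition (c), a node $v\notin A_1$ has at most $3\kappa Kc_v/\theta$ neighbours in $S'$. Our parameters satisfy $4\kappa K/\theta\le\theta Q$. Counting only neighbours that are not full after Call 3, we obtain three bounds.

- A node $v\in N\setminus F$ has at most $10Qc_v$ neighbours. Indeed, at most $4Qc_v$ are non-tight, at most $5Qc_v$ lie in $Z$, and the rest lie in $S'$.
- A node $v\in Z\setminus F$ has at most $10Qc_v$ neighbours outside $N\setminus F$, since these lie in $Z\cup S'\cup A_1$.
- A node $v\in S'\setminus F$ has at most $\theta Qc_v\le Qr^*_v$ neighbours in $S\cup F$, since these lie in $S'\cup A_2$.

A node of $(N\cup Z)\setminus F$ takes edges in at most one of GREEDY, Call 1 and Call 3. It is then a receiver at most three more times. Inductively, its residual stays zero or at least $c_v/81$, because $10Qc_v\le810Qr\le\Delta r/2$ in Calls 4–6. A node of $S'\setminus F$ is a receiver only in Call 4, where the third bound applies. This proves the first claim and feasibility.

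Now let $v$ have final residual $r>0$. If $v\in F$, Call 2 leaves it no edge to $F$ in $G_{j-1}$. If $v\notin F$, the bounds above account for at most $810Qr$ of its edges. Its other edges in $G_{j-1}$ all belong to the one call among 4–6 in which $v\in X$, and there are fewer than $200\Delta r$ of them. The total is at most $10^6Qr=(K/\alpha)r$. ∎

### 2.4 Handling the insertion/deletion of an edge

Each edge stores $\ell(e)=\min\{j:e\in G_j\}$, and each node keeps its edges in lists indexed by $\ell$. Thus $\deg_{G_j}(v)$ is available in $O(j)$ time, and these edges can be listed in $O(j+\deg_{G_j}(v))$ time. An edge on its way down is filed provisionally under $\ell=0$.

Levels are processed from the top down. Each level hands its output changes to the next, with one exception: the edge updated by the adversary may skip levels.

Call $v$ *marked* at level $j$ if it is heavy, lies in $A_3$, or has $c^j_v>0=c^{j-1}_v$. An edge with no marked endpoint passes to $G_{j-1}$. It belongs neither to $H$ nor to any of the six calls, and it affects none of the counts in Step 3. A check computes the number of non-tight neighbours as the degree minus the number of tight neighbours, so checks need no record of this edge either.

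Each node keeps a bit mask of the levels where it is marked. The updated edge visits only the levels where an endpoint is marked, the levels with other pending work, and level 0. It stops at the first level that does not pass it on. Since $L=O(\log n)$, each next level is found in constant time.

The periodic checks caused by the adversary's insertions cost $\sum_jO(j/2^j)=O(1)$ amortised time, apart from the work of making a node tight.

## 3 Bounding the Amortised Update Time

An edge update of $G_j$ is *direct* if both endpoints have positive capacity $c^j$ before and after the batch. A direct update comes from the adversary or from a change of some $\mathcal M_i$ with $i>j$. Define:

- $W_j$, the total variation of $c^j$;
- $U_j$, the number of direct updates of $G_j$;
- $R_j$, the number of direct deletions that had a heavy endpoint at level $j$ before the batch.

By Invariant 1, $G_j$ undergoes at most $K_jW_j$ other edge updates. For $j\ge1$ put
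$$\Psi_j=W_j+\frac{R_j}{\eta K_j}+\frac{U_j}{K_j^2}.$$
Since Step 1 is deterministic, $\Psi_j$ is determined by the input of level $j$. Below, $O(\cdot)$ hides absolute constants. The constants in $O_\alpha(\cdot)$ may depend on $\alpha$, but not on $K_0$.

**Lemma 12.** *Condition on the input of a level $j\ge1$.*

1. $\mathbb E[W_{j-1}]=O(\log\alpha)\Psi_j$.
2. *The expected recourse of $\mathcal M_j$ is $O_\alpha(\Psi_j)$. The expected time is $O_\alpha(K_j\Psi_j)$, apart from periodic checks and $O(1)$ time for each direct update that the level merely passes on or stops.*
3. *At any fixed time, an edge of $G_j$ with a heavy endpoint is absent from $G_{j-1}$ with probability at least $1/10$.*

*Proof of Theorem 4.* Invariant 1 holds at level $L$ and descends by Lemma 11. Lemma 9 gives Invariant 2.

Let $U$ be $2T$ plus the total recourse of $\mathcal M_1,\dots,\mathcal M_L$, so that $U_j\le U$. Whether a deletion counts towards $R_j$ is determined by the input of level $j$. By Lemma 12(3), such an edge had $\ell(e)=j$ before the batch with probability at least $1/10$. An edge has only one level, and therefore
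$$\sum_j\mathbb E[R_j]\le10\,\mathbb E[U].$$

Choose $\alpha$ so that the factor in Lemma 12(1) is at most $\alpha/2$. Then $K_{j-1}\mathbb E[W_{j-1}]\le K_j\mathbb E[\Psi_j]/2$, and $W_L=0$. For $\Sigma=\sum_{j\ge1}K_j\mathbb E[\Psi_j]$ this gives
$$\Sigma\le\Sigma/2+(10/\eta+1)\,\mathbb E[U].$$
Hence $\Sigma=O_\alpha(\mathbb E[U])$. By Lemma 12(2), $\mathbb E[U]\le2T+O_\alpha(\Sigma/K_0)$. For large $K_0$ we conclude that $\mathbb E[U]\le4T$ and $\Sigma=O_\alpha(T)$.

Handing a change of $\mathcal M_i$ through all lower levels costs $O(i)\le O(K_i)$. Together with Section 2.4, this bounds the expected time at levels $j\ge1$ by $O_\alpha(\Sigma+T)$. Level 0 receives $O(K_0W_0+U)$ changes, each costing $K_0^{O(1)}$ in expectation. Since $\alpha$ and $K_0$ are absolute constants, the total is $O(T)$. ∎

It remains to prove Lemma 12. We fix the input of level $j$ and drop the index $j$.

### 3.1 The cost of Steps 1 and 2

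**Claim 13.** *Steps 1 and 2 take $O_\alpha(K\Psi)$ expected time, and $\mathcal M^*$ has expected recourse $O_\alpha(\Psi)$. The expected variation of $r^*$ is $O(\log\alpha)\Psi$. The expected sum of $c_v$ over all moves of a node $v$ among $S$, $Z$ and $N$ is $O(\Psi)$.*

*Proof.* Deletions and capacity decreases remove at most $R+QW\le Q\Psi$ edges from $H$. A node that becomes light drops at most $Qs_v/4$ further edges. While it was heavy, the quantity $Qs_v/2-\deg_H(v)$ rose by at least this amount, and only the former removals and capacity increases can raise it. The graph ends empty, so $H$ undergoes $O(Q\Psi)$ changes in total.

By Observation 5, the sum of $c_v$ is $O(\Psi)$ over switches between heavy and light, and $O(\Psi/\eta)$ over changes of tightness. The identity $Qs_v|\lambda_v-\hat\lambda_v|=|\deg_H(v)-\hat\lambda_vQs_v|$ shows that the sum of $c_v|\Delta\hat\lambda_v|$ over refreshes is $O(\Psi)$. So the sum of $c_v$ over refreshes is $O(\Psi/\gamma)$. Each of these events can afford a scan of the at most $Kc_v$ edges at $v$.

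A refresh changes whether $v$ is awake with probability at most $|\Delta\hat\lambda_v|$. A change of tightness alone changes the class of $v$ only if $v$ is asleep, and a tight node is asleep with probability at most $3\eta$. This cancels the factor $1/\eta$ and proves the bound on class changes.

Call a slot *irregular* if it is overfull, or if it belongs to a node of $S$ and has fewer than $(1-6\gamma)\bar q$ drawn edges. Given $\xi_v$, the edges of a slot of $v$ are drawn independently with probability $m_v/64$. The mean number drawn is $(1\pm5\gamma)\bar q$ for $v\in S$, and at most $\bar q$ otherwise. By Chernoff bounds,
$$\Pr[\text{a given slot is irregular}]\le e^{-\Omega_\alpha(K)}.\tag{2}$$

A refresh changes whether an incident edge is drawn with probability $O(|\Delta\hat\lambda_v|)$. With (2) and the bounds on slot moves, the slot graph receives $O(Q\Psi)$ updates in expectation. Now apply Lemma 8, using $q=\Theta(Q)$ and $\log(1/\gamma)=O(\log\alpha)$. ∎

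### 3.2 The cost of failures

Let $\varepsilon=\exp(-K^{1/10})$. Call a quantity *negligible* if its expectation is $K^{-\omega(1)}\Psi$ as $K\to\infty$ with $\alpha$ fixed.

**Claim 14.** *At any fixed time, $\Pr[v\in A_3]=O_\alpha(\varepsilon)$.*

*Proof.* The count in (a) has mean at most $3Qc_v$. A heavy node has at least $Qc_v/5$ neighbours, so the counts in (b) have mean at least $\eta Qc_v/10$. Both conditions therefore fail with probability $e^{-\Omega_\alpha(K)}$.

For (c), give weight $1/(Kc_vc_w)$ to each slot of each heavy neighbour $w$ of $v$. The weights sum to at most 1. Call a slot *bad* if it is irregular or is joined by an edge of $H$ to an irregular slot. By (2) and Markov's inequality, the bad slots have weight at most $\gamma$, except with probability $e^{-\Omega_\alpha(K)}$. Every other slot $s$ of a node in $S$ has degree at least $(1-13\gamma)q$ in the slot graph, so $h(s)=O(\gamma\log(1/\gamma))$.

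Condition on the node variables and the drawn edges, and apply Lemma 8(3) to the slots of $S$. The sum in (c) is $O(\gamma\log(1/\gamma))Kc_v$, except with probability $2^{-\lfloor q^{1/8}\rfloor}$. This bound is below $\kappa Kc_v$ for large $\alpha$, since $\gamma=\eta\kappa$.

Thus $\Pr[v\in A_0]\le\varepsilon$. Three applications of Markov's inequality finish the proof. ∎

Claim 14 alone does not bound the cost of failures, because changes could be correlated with them. The next claim deals with this. Call a node *suspect* in a batch if it lies in $A_3$ just before or just after that batch.

**Claim 15.** *The following are negligible: the number of direct updates with a suspect endpoint; the sum of $c_v$ over all flips of $A_0,\dots,A_3$; and the time and recourse of Calls 1 and 2.*

*Proof.* Direct updates are fixed by the input, and there are at most $K^2\Psi$ of them. So Claim 14 gives the first statement.

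For a node $w$ and batch $t$, let $\bar c_w$ be the sum of its old and new capacities. Define $a(w,t)$ as the sum of three terms:

- the absolute change of $c_w$;
- $\bar c_w$, if the tight flag, the heavy flag or $\hat\lambda_w$ changes;
- the number of edges at $w$ that enter or leave $\mathcal M^*$.

We first show the following. For any random variables $\chi(w,t)\in[0,1]$ with mean $O_\alpha(\varepsilon)$,
$$\sum_{w,t}a(w,t)\chi(w,t)\quad\text{is negligible.}\tag{3}$$

The first two terms of $a$ are deterministic and sum to $O_\alpha(\Psi)$, so (3) holds for them. For the third, call a slot *touched* if its set of $H$-edges changes, or if an endpoint of one of these edges changes its heavy flag or $\hat\lambda$. Touches are deterministic and number $O_\alpha(K\Psi)$. Every update of the slot graph meets a touched slot. During a batch, the slot graph stays inside a deterministic graph of maximum degree $2Q$.

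Take $k=\lceil\log K\rceil$. By Lemma 8(2), the changes at distance at least $k$ from their update are negligible. All other changes lie in a deterministic set of $O((2Q)^{k+2})$ edges per touched slot. Since $(2Q)^{k+2}\varepsilon=K^{-\omega(1)}$, (3) follows.

Apply (3) twice. First let $\chi(w,t)$ indicate that $w$ is suspect. Then let it be the number of suspect old or new neighbours of $w$, divided by $K\bar c_w$.

In a batch, the changes at $v$ itself move $y_v$ and $Kc_v$ by $O(K\,a(v,t))$. A neighbour $w$ moves $y_v$ by $O(a(w,t)/\bar c_w)$. This includes the case where $w$ appears or disappears because its capacity leaves or reaches zero. A direct update moves $y_v$ by at most 1. So the total variation of $y_v$ and $Kc_v$, over all nodes and the batches in which they are suspect, is negligible.

Observation 5, applied to the periods spent in $A_0$, now bounds the flips of $A_0$. A flip of $v$ in $A_i$ alters at most $Kc_v$ neighbour counts. The same argument therefore bounds the flips of $A_1$, $A_2$ and $A_3$ in turn.

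Finally, every node of $X$ in Call 1 and every node in Call 2 is suspect. The changes to the input of Call 1 are at most $K^{O(1)}$ times the quantities just bounded. The same holds for Call 2 once we include the recourse of Call 1. By Lemmas 7, 9 and 11, each change costs $K^{O(1)}$ in expectation. ∎

### 3.3 Proof of Lemma 12

*Recourse.* Consider one of Calls 3–6, with its quantity $\Phi$ from Lemma 7. Its demands change only through changes of the residuals entering the call and through class changes, including moves into and out of $F$. Its counted deletions are of three kinds.

1. A receiver of old residual $r$ disappears, because its class changes or its residual drops to zero. By Lemma 11, this contributes at most $r/2$ to $\Phi$.
2. An edge becomes matched earlier in this level. Inductively, this happens $O_\alpha(\Psi)$ times in expectation. Since $\Delta\ge Q$, the contribution is $O(\Psi)$ for large $K_0$.
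3. An edge is deleted directly. It has a heavy or suspect endpoint, so the contribution is at most $R/Q$ plus a negligible amount.

By Claims 13 and 15, the expected recourse of the call is at most an absolute constant times the sum of $\Psi$ and the expected variation of its incoming residuals. There are four such calls, and Calls 1 and 2 are negligible. Starting from the bound on $r^*$ in Claim 13, we obtain part (1) and the recourse bound in part (2).

*Time.* Calls 3–6 take $O_\alpha(K\Psi)$ expected time, plus the time to update their graphs. A class change costs a scan of $O(Kc_v)$ edges, which Claims 13 and 15 pay for. The reports in Step 3 cost $O(K/\kappa)$ per unit variation of $r^*$ and $c$.

We also scan a node outside $F$ when its residual, at any point between Call 3 and the output, changes between zero and positive. By the proof of Lemma 11, such a positive residual is at least $\theta c_v/3$. So these scans cost $O_\alpha(K)$ per unit variation. A node of $F$ that acquires positive final residual $r$ instead scans its fewer than $200\Delta r$ edges in Call 4. A node that becomes full removes its edges from $G_{j-1}$, at cost $O(K)$ per unit of its old residual.

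There are $R\le K\Psi$ direct deletions with a heavy endpoint. An edge inserted directly with a heavy endpoint eventually undergoes such a deletion, or loses that endpoint through a flag or capacity change. So there are $O(K\Psi)$ such insertions. Direct updates with a suspect endpoint are negligible, and every other direct update is merely passed on or stopped. This proves part (2).

*Removal probability.* A heavy node $v$ lies in $S$ with probability at least $(1-\eta)/4$. Given this, (2) and Lemma 8(3) show that $r^*_v/c_v$ has mean $O(\gamma\log(1/\gamma))$, which is at most $\theta/100$ for large $\alpha$. By Markov's inequality and Claim 14, with probability at least $1/10$ we have $v\in S\setminus A_0$ and $r^*_v\le\theta c_v$. In that case (1) shows that $v$ is full after Call 3, so none of its edges reaches $G_{j-1}$. This proves part (3). ∎
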